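\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathbf{A}}
\newcommand{\tA}{\widetilde{\mathbf{A}}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\tM}{\widetilde{\mathbf{M}}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Er}{\mathbf{E}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Ph}{\boldsymbol{\Phi}}
\newcommand{\sa}{\mathbf{a}}
\newcommand{\sv}{\mathbf{v}}
\newcommand{\su}{\mathbf{u}}
\newcommand{\se}{\mathbf{e}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
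\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Oh}{\mathrm{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\title{Online Spectral Approximation with Logarithmic Dependence\\ on the Accuracy in Random Order Streams of Known Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider spectral approximation of an $n\times d$ matrix whose rows arrive in random order and must be kept, with a final weight, or discarded on arrival.
Gohda and Kakimura showed that $\Oh(d\epsilon^{-2}\log n)$ rows suffice, and that this is optimal for $\epsilon\gtrsim d^{-1/2}$ and long streams of unknown length.
We show that if $n$ is known, the dependence on $\epsilon$ improves exponentially.
For $\epsilon\le 1/d$, our algorithm keeps $\Oh(d^2\log(1/\epsilon)(\log d+\log\log(1/\epsilon)))$ rows in expectation and succeeds with high probability, for every $n$ and every family of rows.
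We also prove a lower bound of $\Omega(\min\{n,d^2\log(1/\epsilon)\})$ in this range, which determines the optimal size up to a factor $\Oh(\log d+\log\log(1/\epsilon))$.
This factor cannot be removed entirely: for $\epsilon\le d^{-3}$ and $n\ge1/\epsilon$, every algorithm needs $\Omega(d^2\log d\sqrt{\log(1/\epsilon)})$ rows.
If negative weights are allowed, the first lower bound is tight up to a constant for $\epsilon\le d^{-\log\log d}$.
\end{abstract}

\section{Introduction}

A matrix $\tA$ is a \emph{$(1\pm\epsilon)$-spectral approximation} for $\A\in\R^{n\times d}$ if
\[
(1-\epsilon)\A^\top\A\preceq\tA^\top\tA\preceq(1+\epsilon)\A^\top\A .
\]
One usually wants $\tA$ to consist of few rescaled rows of $\A$, and their number is the \emph{approximation size}.
Sampling by leverage scores gives size $\Oh(d\epsilon^{-2}\log d)$~\cite{SS11}, and the barrier method gives $\Oh(d\epsilon^{-2})$~\cite{BSS12}.
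Offline, accuracy beyond $\epsilon\approx d^{-1/2}$ is free, since by Carath\'eodory's theorem $d(d+1)/2$ rescaled rows reproduce $\A^\top\A$ exactly.

In the online setting of Cohen, Musco and Pachocki~\cite{CMP16}, each row receives its final weight when it arrives.
Gohda and Kakimura~\cite{GK19} studied this setting under a uniformly random arrival order.
They obtained expected size $\Oh(d\epsilon^{-2}\log n)$, with no dependence on a condition number, and a lower bound of $\Omega(d\epsilon^{-2}\log n)$ for long streams.
The proof of their lower bound assumes that $\epsilon^2d$ is at least a constant.
It also requires the algorithm to be correct on every prefix, as it must be when $n$ is unknown.

\subsection{Our Results}

We ask how far the upper bound of~\cite{GK19} can be improved when $\epsilon$ is small and $n$ is known.

Formally, an adversary fixes a family of $n$ vectors in $\R^d$, where $d\ge2$.
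They arrive in uniformly random order $\sa_1,\dots,\sa_n$.
The algorithm knows $n$, $d$ and $\epsilon$, and its memory is not restricted.
After seeing $\sa_k$ it fixes a weight $w_k\ge0$, and it outputs the row $\sqrt{w_k}\,\sa_k^\top$ if $w_k\ne0$.
Put $\M=\sum_k\sa_k\sa_k^\top$ and $\tM=\sum_kw_k\sa_k\sa_k^\top$.
The algorithm \emph{succeeds} if $(1-\epsilon)\M\preceq\tM\preceq(1+\epsilon)\M$ at the end of the stream.
Probabilities and expectations are over both the order and the coins of the algorithm.

Let $R(n,d,\epsilon)$ be the optimal worst-case expected number of non-zero weights, among algorithms that succeed with probability at least $3/4$ on every family.
Let $R_\pm(n,d,\epsilon)\le R(n,d,\epsilon)$ be the same quantity when the weights may be arbitrary real numbers.

\paragraph{Upper bound.}
To our knowledge, all previous bounds for general matrices with irrevocable weights grow polynomially in $1/\epsilon$.
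Our first result shows that this is unnecessary.

\begin{theorem}\label{thm:upper}
Let $\epsilon,\delta\in(0,1/2]$ and $T=\log(d/(\epsilon\delta))$.
For random order streams of known length, there is an online algorithm with non-negative weights that succeeds with probability at least $1-\delta$.
On a family of rank $r$, its expected approximation size is
\[
\Oh\left(r^2\,T\log(dT/\delta)\right).
\]
It uses $\mathrm{poly}(n,d,T)$ arithmetic operations and square roots.
\end{theorem}

For $\epsilon\le1/d$ and $\delta=1/\mathrm{poly}(d)$, the size is $\Oh(d^2\log(1/\epsilon)(\log d+\log\log(1/\epsilon)))$.
For example, polynomially small error costs $\Oh(d^2\log^2d)$ rows.
The bound involves neither $n$ nor a condition number.
For full-rank inputs it improves on $d\epsilon^{-2}\log n$ once $\epsilon$ is below $d^{-1/2}$ by a polylogarithmic factor.
Unlike the algorithms of~\cite{GK19}, ours stores all past rows in its working memory.

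Both the random order and the known length are needed.
Suppose that all rows equal the same non-zero vector and that $n$ is unknown.
For every $k<1/(2\epsilon)$, we must have $|w_1+\dots+w_k-k|<1/2$ with probability at least $3/4$.
Hence $w_k\ne0$ with probability at least $1/2$, and the size is $\Omega(1/\epsilon)$ on long streams.
If $n$ is known but the order is adversarial, the same argument applies to $k$ equal rows followed by zero rows.

The algorithm lets later rows correct the error made on earlier ones.
It regards the current error as a vector in $\R^{d^2}$.
A row kept with probability $p$ receives the usual weight $1/p$ plus a correction, which is a damped Kaczmarz step on the error.
The difficulty is to know how much error the remaining rows can absorb in each direction, since these rows are unseen and may have very different lengths.
We estimate this by a matrix that depends only on the \emph{set} of rows seen so far and on the number of rows left.
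This symmetry lets us write any linear functional of the error as a martingale in \emph{reversed} time.

\paragraph{Lower bounds.}
Our second result shows that Theorem~\ref{thm:upper} is nearly the limit, even with negative weights.

\begin{theorem}\label{thm:lower1}
For all $d\ge2$, $n\ge1$ and $\epsilon\in(0,1)$,
\[
R(n,d,\epsilon)\ \ge\ R_\pm(n,d,\epsilon)\ =\ \Omega\left(\min\left\{n,\ d^2\log\left(1+\frac1{d\epsilon^2}\right)\right\}\right).
\]
\end{theorem}

For $\epsilon\ge d^{-1/2}$ the second term is the offline bound $d\epsilon^{-2}$.
For $\epsilon\le1/d$ it is $\Theta(d^2\log(1/\epsilon))$, which exceeds the offline bound by an unbounded factor.
In the latter range, Theorems~\ref{thm:upper} and~\ref{thm:lower1} determine $R$ up to a factor $\Oh(\log d+\log\log(1/\epsilon))$.
The proof shows that a random unit row, whatever weight it is given, removes only an $\Oh(d^{-2})$ fraction of the error on average.

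One might guess that the remaining factor is an artifact of the upper bound.
At least part of it is not.

\begin{theorem}\label{thm:lower2}
If $d$ is sufficiently large, $\epsilon\le d^{-3}$ and $n\ge1/\epsilon$, then
\[
R(n,d,\epsilon)=\Omega\left(d^2\log d\,\sqrt{\log(1/\epsilon)}\right).
\]
\end{theorem}

Thus for $\epsilon=d^{-3}$ and $n\ge d^3$, the optimal size lies between $d^2\log^{3/2}d$ and $d^2\log^2d$, up to constants.
We do not close this gap.

\paragraph{Signed weights.}
Theorem~\ref{thm:lower2} relies on the weights being non-negative.
Without this constraint our algorithm can take larger steps, and it then matches Theorem~\ref{thm:lower1} at high accuracy.

\begin{theorem}\label{thm:signed}
For $d\ge16$ and $\epsilon\le1/2$, we have $R_\pm(n,d,\epsilon)=\Oh(d^2(\log(1/\epsilon)+\log d\log\log d))$.
Consequently, $R_\pm(n,d,\epsilon)=\Theta(\min\{n,d^2\log(1/\epsilon)\})$ if $\epsilon\le d^{-\log\log d}$.
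\end{theorem}

\subsection{Related work}

Online row sampling has been extended to sliding windows and low-rank approximation~\cite{BDM20}, to $\ell_p$ norms~\cite{WY23}, and to adaptive adversaries~\cite{GKP26}.
The sizes in these works are polynomial in $1/\epsilon$.
Exact Carath\'eodory sets can be computed quickly and in a stream~\cite{MJF19,BCN25}, but these methods repeatedly delete and reweight the points they hold.

Several of our ingredients come from earlier work.
Adjusting inverse-probability weights linearly so as to match given totals is calibration in survey sampling~\cite{DS92}, where it is done after the sample is drawn.
The correction step is a damped form of the randomized Kaczmarz method~\cite{SV09}.
Feedback from the accumulated error is used in online thinning~\cite{DFGR19} and in the self-balancing walk~\cite{ALS21}.
Our square-root sampling rule and the iteration~\eqref{eq:W} are truncated and regularized versions of those for $\ell_1$ Lewis weights~\cite{CP15}.
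Bounding expected scores by exchangeability follows~\cite{CLM15,GK19}.
The proof of Theorem~\ref{thm:lower2} compares the output at consecutive checkpoints, as in~\cite{CMP16,GK19}.
There, accuracy at the checkpoints is forced by the unknown length, while here it has to be forced by the instance.

\subsection{Organization}

Section~\ref{sec:prelim} states the tail bounds we use and introduces our sampling score.
Section~\ref{sec:upper} presents the algorithm and proves Theorems~\ref{thm:upper} and~\ref{thm:signed}.
Section~\ref{sec:lower} proves Theorems~\ref{thm:lower1} and~\ref{thm:lower2}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural unless a base is shown.
For a positive semidefinite (PSD) matrix $\G$, we write $\G^+$ for its pseudo-inverse.
We use two standard facts about a vector $\sv\in\im\G$.
First, $\sv\sv^\top\preceq(\sv^\top\G^+\sv)\G$.
Second, $\G\preceq\G'$ implies $\sv^\top(\G')^+\sv\le\sv^\top\G^+\sv$.

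\subsection{Tail Bounds}

\begin{theorem}[Freedman's Inequality~\cite{Fre75}]\label{thm:freedman}
Let $X_1,\dots,X_m$ be martingale differences with $|X_k|\le b$, and let $V$ be the sum of their conditional variances.
For $u,\sigma>0$,
\[
\Prob\left[\Big|\sum_kX_k\Big|\ge u\text{ and }V\le\sigma^2\right]\le2\exp\left(-\frac{u^2/2}{\sigma^2+bu/3}\right).
\]
\end{theorem}

\begin{theorem}[Matrix Chernoff Bound without Replacement {\cite[Theorem 2.2]{Tro11}}]\label{thm:chernoff}
Consider a finite family of PSD matrices of dimension at most $D$ and norm at most $b$.
Let $\mathbf Z$ be the sum of a fixed number of them, drawn uniformly without replacement.
If $\|\E\mathbf Z\|_2\le\mu\le u$, then $\Prob[\|\mathbf Z\|_2\ge u]\le D(e\mu/u)^{u/b}$.
\end{theorem}

\subsection{The Lifted Score}

We lift each row to $\sv_k=\sa_k\otimes\sa_k\in\R^{d^2}$.
Equal rows are regarded as distinct members of the family.
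Let $S_k=\{\sv_1,\dots,\sv_k\}$ be the unordered set of the first $k$ lifted rows.
For a set $S$ of lifted rows, define
\[
\M_S=\sum_{\sa\otimes\sa\in S}\sa\sa^\top,\qquad\Sig_S=\M_S\otimes\M_S .
\]
The matrix $\Sig_S$ is monotone in $S$, has rank at most $r^2$, and has every member of $S$ in its image.

\begin{definition}[Lifted Score]
For a PSD matrix $\G$ and a non-zero $\sv\in\im\G$, let
\[
g(\sv,\G)=\sv^\top\G^+\sv,\qquad p(\sv,\G)=\min\left\{1,\sqrt{g(\sv,\G)}\right\},\qquad\Ph(\sv,\G)=\frac{p(\sv,\G)}{g(\sv,\G)}\,\sv\sv^\top .
\]
For $S\subseteq\im\G$, let $\F_S(\G)=\sum_{\sv\in S}\Ph(\sv,\G)$.
\end{definition}

A zero row has score $0$ and is never kept, and every term containing it is read as zero.
If $p=p(\sv,\G)<1$, then $\Ph(\sv,\G)=\sv\sv^\top/p$, which bounds the covariance caused by sampling $\sv$ with probability $p$.

\begin{lemma}\label{lem:score}
Let $\sv\in\im\G$ and $S\subseteq\im\G$.
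\begin{enumerate}
\item[\textup{(i)}] $\Ph(\sv,\G)\preceq p(\sv,\G)\G\preceq\G$ and $\tr(\G^+\Ph(\sv,\G))=p(\sv,\G)$.
\item[\textup{(ii)}] If $\G\preceq\G'$, then $p(\sv,\G')\le p(\sv,\G)$ and $\Ph(\sv,\G)\preceq\Ph(\sv,\G')$.
\item[\textup{(iii)}] $\Ph(\sv,\theta\G)\succeq\theta\Ph(\sv,\G)$ for $0<\theta\le1$.
\item[\textup{(iv)}] If $\G\preceq d^2\Sig_S$, then $\F_S(\G)\preceq d^2\Sig_S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i)--(iii) follow from the two standard facts and the identity $p/g=1/\max\{g,\sqrt g\}$.
For (iv), note that $p(\sa\otimes\sa,d^2\Sig_S)\le\sa^\top\M_S^+\sa/d$.
These numbers sum to at most $1$ over $S$.
Hence (ii) and (i) give $\F_S(\G)\preceq\F_S(d^2\Sig_S)\preceq d^2\Sig_S$.
\end{proof}

\section{$(1\pm\epsilon)$-spectral approximation for streams of known length}\label{sec:upper}

\subsection{Algorithm}

The algorithm has a step size $\kappa\in(0,1/2]$, which we choose in Section~\ref{sec:finish}.
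Define
\[
J=\left\lceil\log_2\frac{8d}{\epsilon\delta}\right\rceil,\qquad L=6\log\frac{4d^2J}{\delta},\qquad\lambda=\kappa^24^{-J},\qquad H=\log_2\frac{2d^2}{\lambda},
\]
\[
\gamma=\frac{\kappa}{8n},\qquad\beta_*=\frac{\kappa}{40H},\qquad\beta_i=\min\left\{\frac12,\ \frac{i+1}{L},\ \frac{2^{i/2}\beta_*}{16}\right\}\quad(0\le i<J).
\]
Note that $2J\le H=\Oh(J+\log(1/\kappa))$.
If $n<5H$, we keep every non-zero row with weight $1$, which meets all our bounds.
So assume $n\ge5H$.
Put $t_0=\lfloor n/4\rfloor\ge n/5$ and $h=n-2t_0\ge n/2$.

The stream is divided into three parts.
Rows with $k\le2^{-J}h$ are discarded.
Rows in the blocks $I_i=\{k:2^{-i-1}h<k\le2^{-i}h\}$, for $0\le i<J$, are \emph{early}, and they are sampled without correction.
Rows with $k>h$ are \emph{late}, and they are sampled with correction.

Late rows are scored against the matrices
\begin{equation}\label{eq:G}
\G^{(0)}(S)=\lambda\Sig_S,\qquad\G^{(t+1)}(S)=\G^{(t)}(S)+\gamma\F_S(\G^{(t)}(S)).
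\end{equation}
Informally, $\G^{(0)}$ describes the error allowed at the end, and $\G^{(t)}$ describes the error that can still be corrected by $t$ more rows resembling those in $S$.
We write $\G_k=\G^{(n-k)}(S_k)$ for $h\le k\le n$.

For early rows we use, for $0<\beta\le1/2$, the iteration
\begin{equation}\label{eq:W}
\W^{(0)}=\tfrac\lambda4\Sig_S,\qquad\W^{(t+1)}=\tfrac\lambda4\Sig_S+\beta\F_S(\W^{(t)}).
\end{equation}
Let $\W(S,\beta)$ be the first iterate $\W^{(t)}$ that satisfies $\W^{(t+1)}\preceq2\W^{(t)}$.

\begin{lemma}\label{lem:rec}
For every set $S$ of lifted rows, the following hold.
\begin{enumerate}
\item[\textup{(i)}] $\G^{(t)}(S)$ is monotone in $t$ and in $S$, and $\sum_{t=0}^{n-1}\sum_{\sv\in S}p(\sv,\G^{(t)}(S))\le r^2H/\gamma$.
\item[\textup{(ii)}] The iterates of~\eqref{eq:W} increase to a fixed point $\W^\infty(S,\beta)\preceq d^2\Sig_S$.
They are bounded above by every PSD matrix $\Y$ with $S\subseteq\im\Y$ and $\Y\succeq\frac\lambda4\Sig_S+\beta\F_S(\Y)$.
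\item[\textup{(iii)}] $\W(S,\beta)$ is reached after $\Oh(r^2H)$ steps, and $\sum_{\sv\in S}p(\sv,\W(S,\beta))\le2r^2/\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
All iterates have image $\im\Sig_S$, and we take determinants on this space.
The monotonicity claims and the comparison with $\Y$ follow by induction from Lemma~\ref{lem:score}(ii).
Induction with Lemma~\ref{lem:score}(iv) gives $\G^{(t)}\preceq(\lambda+t\gamma d^2)\Sig_S\preceq d^2\Sig_S$ for $t\le n$, and $\W^{(t)}\preceq d^2\Sig_S$ for all $t$.
Since $\F_S$ is continuous on PSD matrices with image $\im\Sig_S$, part (ii) follows.

For (i), we have $\gamma\F_S(\G^{(t)})\preceq\gamma n\G^{(t)}\preceq\G^{(t)}$.
As $x\le\log_2(1+x)$ on $[0,1]$,
\[
\gamma\sum_{\sv\in S}p(\sv,\G^{(t)})=\tr\left((\G^{(t)})^+\gamma\F_S(\G^{(t)})\right)\le\log_2\frac{\det\G^{(t+1)}}{\det\G^{(t)}}.
\]
The right-hand sides sum to at most $r^2\log_2(d^2/\lambda)\le r^2H$.

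For (iii), each step with $\W^{(t+1)}\not\preceq2\W^{(t)}$ at least doubles the determinant.
This can happen at most $r^2\log_2(4d^2/\lambda)$ times.
For $\W=\W(S,\beta)$ we have $\beta\F_S(\W)\preceq2\W$.
Multiplying by $\W^+$ and taking the trace gives the bound on the scores.
\end{proof}

\begin{algorithm}[htbp]
\caption{$\mathsf{CorrectedSampling}(n,\epsilon,\delta,\kappa)$}\label{alg}
\begin{algorithmic}[1]
\STATE $\se_0\leftarrow\mathbf 0$.
\FOR{$k=1,\dots,n$}
\IF{$k\le2^{-J}h$}
\STATE $w_k\leftarrow0$ and $\se_k\leftarrow\mathbf 0$.
\ELSE
\STATE $p_k\leftarrow p(\sv_k,\W(S_k,\beta_i))$ if $k\in I_i$, and $p_k\leftarrow p(\sv_k,\G_k)$ if $k>h$.
\STATE With a fresh coin, set $\xi_k\leftarrow1$ with probability $p_k$, and $\xi_k\leftarrow0$ otherwise.
\STATE $w_k\leftarrow\begin{cases}\xi_k/p_k&\text{if }k\le h,\\[2pt] \xi_k\left(\dfrac1{p_k}+\kappa\,\dfrac{\sv_k^\top\G_k^+\se_{k-1}}{\sv_k^\top\G_k^+\sv_k}\right)&\text{if }k>h.\end{cases}$
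\STATE $\se_k\leftarrow\se_{k-1}+(1-w_k)\sv_k$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

As written, Algorithm~\ref{alg} may produce negative weights.
We analyze it in this form, and then show that negative weights are unlikely when $\kappa$ is small.

\subsection{Analysis}

The probability $p_k$ depends only on $S_k$ and $\sv_k$.
In particular, the $\xi_k$ are independent given the order.

\subsubsection{Approximation size}

\begin{lemma}\label{lem:size}
The expected number of rows with $\xi_k=1$ is $\Oh(r^2(H/\kappa+L\log J))$.
\end{lemma}

\begin{proof}
Given $S_k$, the vector $\sv_k$ is uniform in $S_k$.
So Lemma~\ref{lem:rec}(iii) gives $\E p_k\le2r^2/(k\beta_i)$ for $k\in I_i$.
Since $\sum_{k\in I_i}1/k\le1$, the early rows contribute at most
\[
\sum_{i<J}\frac{2r^2}{\beta_i}=\Oh\left(r^2\left(J+L\log J+\frac1{\beta_*}\right)\right).
\]
For $k>h$, let $S'=S_{h-1}\cup\{\sv_k\}\subseteq S_k$.
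By monotonicity, $p_k\le p(\sv_k,\G^{(n-k)}(S'))$.
The pair $(S',\sv_k)$ is distributed as $(S_h,\sv_h)$.
Hence, by Lemma~\ref{lem:rec}(i),
\[
\sum_{k>h}\E p_k\le\frac1h\,\E\sum_{k>h}\sum_{\sv\in S_h}p(\sv,\G^{(n-k)}(S_h))\le\frac{r^2H}{\gamma h}\le\frac{16r^2H}{\kappa}.\qedhere
\]
\end{proof}

\subsubsection{Spectral approximation}

We first show that the sampling noise of the early rows is controlled by $\G_h$.
Let $P$ be the set of early indices $k$ with $0<p_k<1$.

\begin{lemma}\label{lem:early}
There is an event $\cE$, determined by the order and of probability at least $1-\delta/4$, on which
\[
\frac{\sv_k\sv_k^\top}{p_k^2}\preceq\G_h\quad\text{for all }k\in P,\qquad\text{and}\qquad\sum_{k\in P}\frac{\sv_k\sv_k^\top}{p_k}\preceq\frac{80}{\kappa}\G_h .
\]
\end{lemma}

\begin{proof}
Condition on $S_h$, and write $\Sig=\Sig_{S_h}$ and $\F=\F_{S_h}$.
Let $\W_*=\W^\infty(S_h,\beta_*)$, $\Y=2\W_*$ and $\mathbf N=\beta_*\F(\W_*)$.
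Then $\W_*=\frac\lambda4\Sig+\mathbf N$, and Lemma~\ref{lem:score}(iii) gives
\begin{equation}\label{eq:FY}
\F(\Y)\preceq2\mathbf N/\beta_*\preceq\Y/\beta_* .
\end{equation}

We begin by comparing $\Y$ with $\G_h$.
Put $\eta=\gamma/\beta_*=5H/n\le1$.
Define $\theta_0=2^{-H}=\lambda/(2d^2)$ and $\theta_{t+1}=\theta_t+\eta\min\{\theta_t,1\}$.
We claim that
\[
\G^{(t)}(S_h)\succeq\tfrac\lambda2\Sig+\theta_t\mathbf N .
\]
This holds for $t=0$ because $\mathbf N\preceq d^2\Sig$.
If it holds for $t$, then $\G^{(t)}(S_h)\succeq\min\{\theta_t,1\}\W_*$.
Lemma~\ref{lem:score}(ii),(iii) then give $\gamma\F(\G^{(t)}(S_h))\succeq\eta\min\{\theta_t,1\}\mathbf N$, which proves the claim for $t+1$.
Since $1+\eta\ge2^\eta$ and $t_0\eta\ge H$, we have $\theta_{t_0}\ge1$ and $\theta_{2t_0}\ge H\ge2$.
As $\G_h=\G^{(2t_0)}(S_h)$, we obtain from~\eqref{eq:FY} that
\begin{equation}\label{eq:GY}
\G_h\succeq\Y,\qquad\G_h\succeq H\mathbf N\succeq\frac{\kappa}{80}\F(\Y).
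\end{equation}

Next, let $\mathbf Z_i=\beta_i\F_{S_m}(\Y)$ with $m=\lfloor2^{-i}h\rfloor$.
Let $\cE$ be the event that $\mathbf Z_i\preceq\Y/2$ for all $0\le i<J$.
The set $S_m$ is a uniformly random $m$-subset of $S_h$.
Each summand of $\mathbf Z_i$ is at most $\beta_i\Y$, and $\E\mathbf Z_i\preceq2^{-i/2}\Y/16$ by~\eqref{eq:FY}.
Conjugating by $(\Y^+)^{1/2}$ and applying Theorem~\ref{thm:chernoff}, we get
\[
\Prob[\mathbf Z_i\not\preceq\Y/2]\le d^2\left(\frac{e\,2^{-i/2}}8\right)^{1/(2\beta_i)}\le d^2\exp\left(-\frac{i+1}{6\beta_i}\right)\le d^2e^{-L/6}=\frac{\delta}{4J}.
\]
Thus $\Prob[\cE]\ge1-\delta/4$.

On $\cE$, every $k\in I_i$ satisfies $\frac\lambda4\Sig_{S_k}+\beta_i\F_{S_k}(\Y)\preceq\Y/2+\Y/2$.
So $\W(S_k,\beta_i)\preceq\Y$ by Lemma~\ref{lem:rec}(ii), and $p(\sv_k,\Y)\le p_k$.
For $k\in P$ this gives $\sv_k\sv_k^\top\preceq p_k^2\Y$ and $\sv_k\sv_k^\top/p_k\preceq\Ph(\sv_k,\Y)$.
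The lemma now follows from~\eqref{eq:GY}.
\end{proof}

We now reveal the stream from its end.
For $h\le m\le n$, let $\cF_m$ be generated by the rows in positions $k>m$ and their coins $\xi_k$.
It determines $S_m$ and $\G_m$.
Given $\cF_m$, the order of $S_m$ is still uniform, because no $p_k$ with $k>m$ depends on that order.
The next lemma is the core of the analysis.

\begin{lemma}\label{lem:main}
Let $h\le m\le n$, and let $\y$ be an $\cF_m$-measurable vector with $\y^\top\G_m\y\le2$. Then
\begin{enumerate}
\item[\textup{(i)}] $\Prob\left[\cE\text{ and }|\y^\top\se_m|>1/\kappa\mid\cF_m\right]\le5e^{-1/(2000\kappa)}$,
\item[\textup{(ii)}] $\E\left[\mathbf 1_{\cE}\,(\y^\top\se_m)^2\mid\cF_m\right]\le326/\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
We condition on $\cF_m$ throughout.
Write $g_k=g(\sv_k,\G_k)$ and $\F_k=\F_{S_k}(\G_k)$.
Set $\y_m=\y$, and for $k=m,m-1,\dots,h+1$ define
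\[
\y_{k-1}=\y_k-\kappa\,\xi_k\frac{\sv_k^\top\y_k}{g_k}\,\G_k^+\sv_k,\qquad X_k=\left(1-\frac{\xi_k}{p_k}\right)\sv_k^\top\y_k .
\]
The vector $\y_k$ is $\cF_k$-measurable.
Substituting the formula for $w_k$ shows that $\y_k^\top\se_k=\y_{k-1}^\top\se_{k-1}+X_k$.
Hence
\begin{equation}\label{eq:split}
\y^\top\se_m=\sum_{k=h+1}^mX_k+\y_h^\top\se_h .
\end{equation}
Define
\[
Z_k=\y_k^\top\G_k\y_k,\qquad b_k=\xi_k\frac{(\sv_k^\top\y_k)^2}{g_k}\in[0,Z_k],\qquad q_k=\E[b_k\mid\cF_k]=\frac1k\,\y_k^\top\F_k\y_k .
\]
The last equality holds because $\sv_k$ is uniform in $S_k$ given $\cF_k$.
If $p_k=1$, then $X_k=0$. Otherwise $g_k=p_k^2$.
It follows that
\begin{equation}\label{eq:X}
\E[X_k\mid\cF_k]=0,\qquad|X_k|\le\sqrt{Z_k},\qquad\E[X_k^2\mid\cF_k]\le q_k .
\end{equation}

We next bound the change in $Z_k$.
Monotonicity in the set gives
\begin{equation}\label{eq:step}
\G_{k-1}\preceq\G^{(n-k+1)}(S_k)=\G_k+\gamma\F_k\preceq2\G_k,
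\end{equation}
where we used $\F_k\preceq k\G_k$.
The vector $\mathbf d=\y_{k-1}-\y_k$ satisfies $\y_k^\top\G_k\mathbf d=-\kappa b_k$ and $\mathbf d^\top\G_k\mathbf d=\kappa^2b_k$.
Therefore
\begin{align*}
\y_{k-1}^\top\G_k\y_{k-1}&=Z_k-(2\kappa-\kappa^2)b_k,\\
\gamma\,\y_{k-1}^\top\F_k\y_{k-1}&\le2\gamma\,\y_k^\top\F_k\y_k+2\gamma\,\mathbf d^\top\F_k\mathbf d\le\tfrac\kappa4(q_k+\kappa^2b_k).
\end{align*}
Adding these and using~\eqref{eq:step} and $\kappa\le1/2$, we obtain
\begin{equation}\label{eq:drift}
Z_{k-1}\le Z_k-\kappa b_k+\tfrac\kappa4q_k .
\end{equation}

For the last term of~\eqref{eq:split}, condition on the whole order and on the late coins.
This fixes $\cE$ and $\y_h$, and
\[
\y_h^\top\se_h=\sum_{k\in P}(1-\xi_k/p_k)\,\sv_k^\top\y_h
\]
is then a sum of independent centered variables.
On $\cE$, Lemma~\ref{lem:early} bounds each term by $\sqrt{Z_h}$ in absolute value, and the total variance by $80Z_h/\kappa$.

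\textbf{(i)}
Let $\chi_k$ be the indicator that $Z_m,\dots,Z_k\le3$. It is $\cF_k$-measurable.
Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E[e^{-\chi_kb_k/3}\mid\cF_k]\le e^{-\chi_kq_k/6}$.
So $\exp\big(\frac13\sum_{k=j+1}^m\chi_k(q_k/2-b_k)\big)$ is a non-negative supermartingale as $j$ decreases.
By the maximal inequality, with probability at least $1-e^{-1/(3\kappa)}$,
\[
\sum_{k=j+1}^m\chi_k(q_k/2-b_k)\le1/\kappa\qquad\text{for all }h\le j<m.
\]
Suppose that this holds. If $\chi_{j+1}=1$, then summing~\eqref{eq:drift} gives
\[
Z_j+\frac\kappa4\sum_{k=j+1}^mq_k\le Z_m+\kappa\sum_{k=j+1}^m(q_k/2-b_k)\le3 ,
\]
so $\chi_j=1$ as well.
By downward induction all $\chi_k$ equal $1$, $Z_h\le3$, and $\sum_kq_k\le12/\kappa$.

Now apply Theorem~\ref{thm:freedman} with $u=1/(2\kappa)$, $b=\sqrt3$ and $\sigma^2=240/\kappa$.
Apply it once to the differences $\chi_kX_k$, using~\eqref{eq:X}, and once to $\y_h^\top\se_h$ on the event $\cE\cap\{Z_h\le3\}$.
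Each application has failure probability at most $2e^{-1/(2000\kappa)}$.
Together with~\eqref{eq:split}, this proves (i).

\textbf{(ii)}
Taking expectations in~\eqref{eq:drift} and summing gives $\E Z_h+\frac{3\kappa}4\sum_k\E q_k\le2$.
Thus $\E(\sum_kX_k)^2\le8/(3\kappa)$ and $\E[\mathbf 1_{\cE}(\y_h^\top\se_h)^2]\le160/\kappa$.
The claim follows from~\eqref{eq:split} and $(x+x')^2\le2x^2+2x'^2$.
\end{proof}

\subsubsection{Step size and running time}\label{sec:finish}

Write $\M-\tM=\M_0+\Er$, where
\[
\M_0=\sum_{k\le2^{-J}h}\sa_k\sa_k^\top,\qquad\Er=\sum_{k>2^{-J}h}(1-w_k)\sa_k\sa_k^\top .
\]
We have $\E\tr(\M^+\M_0)\le d\,2^{-J}\le\epsilon\delta/8$.
So, with probability at least $1-\delta/2$, both $\cE$ and $\M_0\preceq\frac\epsilon2\M$ hold.

Fix a basis $\su_1,\dots,\su_r$ of $\im\M$ that is orthonormal for the inner product defined by $\M$.
Put $\y_{ij}=\su_i\otimes\su_j$.
Then $\y_{ij}^\top\G_n\y_{ij}=\lambda$ and $\y_{ij}^\top\se_n=\su_i^\top\Er\su_j$.
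Since $\im\Er\subseteq\im\M$, we have $-\frac\epsilon2\M\preceq\Er\preceq\frac\epsilon2\M$ whenever
\begin{equation}\label{eq:goal}
\sum_{i,j}(\y_{ij}^\top\se_n)^2\le\epsilon^2/4 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run Algorithm~\ref{alg} with $\kappa=1/(CL)$ for a large constant $C$, and output weight $0$ whenever $w_k<0$.
By Lemma~\ref{lem:size}, the expected size is at most $s:=\E\sum_k\xi_k=\Oh(r^2JL)$, as claimed.
Let $\pi=5e^{-1/(2000\kappa)}$.

Apply Lemma~\ref{lem:main}(i) with $m=n$ to each $\y_{ij}/\sqrt\lambda$.
On $\cE$, except with probability $d^2\pi$, we get $|\y_{ij}^\top\se_n|\le\sqrt\lambda/\kappa=2^{-J}$ for all $i,j$.
This implies~\eqref{eq:goal}.

It remains to exclude negative weights.
For a late non-zero row $k$, let $g_k=g(\sv_k,\G_k)$ and $\y=\G_k^+\sv_k/\sqrt{g_k}$.
Both $\y$ and $\xi_k$ are $\cF_{k-1}$-measurable, and $\y^\top\G_{k-1}\y\le2$ by~\eqref{eq:step}.
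If $\xi_k=1$, then
\[
w_k=\frac1{p_k}+\frac{\kappa\,\y^\top\se_{k-1}}{\sqrt{g_k}}\ge\frac{1-\kappa|\y^\top\se_{k-1}|}{\sqrt{g_k}} .
\]
So Lemma~\ref{lem:main}(i) with $m=k-1$ gives $\Prob[\cE\text{ and }w_k<0]\le\pi\,\Prob[\xi_k=1]$.
The sum of these bounds over $k$ is at most $s\pi$, regardless of $n$.

The total failure probability is at most $\delta/2+(d^2+s)\pi$.
Here $\pi=5(\delta/(4d^2J))^{3C/1000}$, while $s=\Oh(d^2CL(J+\log(CL)))$ with an absolute implied constant.
Thus the failure probability is at most $\delta$ when $C$ is large enough.

Finally, each row requires at most $n$ steps of~\eqref{eq:G} or $\Oh(r^2H)$ steps of~\eqref{eq:W}.
Each step takes $\mathrm{poly}(n,d)$ operations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signed}]
Run Algorithm~\ref{alg} with $\kappa=1/8$ and $\delta=1/4$.
By Lemma~\ref{lem:main}(ii),
\[
\E\Big[\mathbf 1_{\cE}\sum_{i,j}(\y_{ij}^\top\se_n)^2\Big]\le\frac{163\,d^2\lambda}{\kappa}\le\frac{163\,\kappa\,\epsilon^2\delta^2}{64}\le\frac{\epsilon^2}{32}.
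\]
So the probability that $\cE$ holds and~\eqref{eq:goal} fails is at most $1/8$, and the algorithm succeeds with probability at least $3/4$.
By Lemma~\ref{lem:size}, its expected size is $\Oh(d^2(J+\log d\log J))$.
The upper bound follows because $\log d\log J\le J+\log d\log\log d$ and $J=\Oh(\log(d/\epsilon))$.
The second statement follows from this bound, the trivial bound $n$, and Theorem~\ref{thm:lower1}.
\end{proof}

\section{Lower bounds for streams of known length}\label{sec:lower}

We use two reductions.
First, an algorithm for length $n$ yields one for any length $N\le n$, by inserting $n-N$ zero rows at uniformly random positions.
Second, i.i.d.\ rows are in uniformly random order given their multiset.
It therefore suffices to consider $N\le n$ i.i.d.\ rows and an algorithm that succeeds on them with probability at least $3/4$.
The algorithm may know the distribution.
Its coins are drawn in advance and counted as part of the past.

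\subsection{Arbitrary real weights}

For a unit vector $\sa$, let $\U(\sa)=(\sa\sa^\top-\mathbf I/d)/\sqrt{1-1/d}$.
This matrix is traceless and has Frobenius norm $1$.

\begin{lemma}\label{lem:angle}
There is an absolute constant $C_0$ with the following property.
Let $\Q$ be symmetric and traceless with $\|\Q\|_F=1$, let $\sa$ be uniform on the unit sphere, and put $c=\langle\Q,\U(\sa)\rangle$.
Then $\E[-\log(1-c^2)]\le C_0/d^2$.
\end{lemma}

\begin{proof}
The fourth moments of the sphere give $\E(\sa^\top\Q\sa)^2=2/(d(d+2))$, so $\E c^2\le2/d^2$.

Let $0<z<1/2$.
Suppose that two unit vectors $\sa,\sa'$ both give $1-c^2\le z$, with the same sign of $c$.
Then $(\sa^\top\sa')^2\ge\langle\U(\sa),\U(\sa')\rangle\ge1-2z$.
For fixed $\sa'$, the variable $1-(\sa^\top\sa')^2$ has density proportional to $x^{(d-3)/2}(1-x)^{-1/2}$ on $(0,1)$.
The second factor is increasing, so this variable is at most $x$ with probability at most $x^{(d-1)/2}$.
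Accounting for both signs, we get $\Prob[1-c^2\le z]\le2(2z)^{(d-1)/2}$.
Since $\min\{-\log(1-c^2),2\}\le3c^2$,
\[
\E[-\log(1-c^2)]\le3\,\E c^2+\int_2^\infty2(2e^{-t})^{(d-1)/2}\,dt=\Oh(d^{-2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower1}]
Let $C_1=128+16C_0$ and $N_0=\min\{n,\ d^2\log(1+1/(d\epsilon^2))/C_1\}$.
If $N_0<d$, take $\min\{n,d\}$ linearly independent rows, all of which a successful run must keep.
Otherwise, take $N=\lfloor N_0\rfloor\ge d$ independent uniform unit rows.

Let $\Er_k=\sum_{j\le k}(1-w_j)\U(\sa_j)$ and $x_k=\|\Er_k\|_F^2$.
Write $\Er_{k-1}=\sqrt{x_{k-1}}\,\Q_k$, where $\Q_k$ is symmetric, traceless, of Frobenius norm $1$, and determined by the past.
Put $c_k=\langle\Q_k,\U(\sa_k)\rangle$, $s_k=1-c_k^2$ and $u_k=c_k\sqrt{x_{k-1}}$.
For every real $w_k$,
\begin{align*}
x_k&=s_kx_{k-1}+(u_k+1-w_k)^2\\
&=s_k^2x_{k-1}+s_ku_k^2+(u_k+1-w_k)^2\ \ge\ s_k^2\left(x_{k-1}+\tfrac12(1-w_k)^2\right).
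\end{align*}
Hence the number $N'$ of discarded rows satisfies
\begin{equation}\label{eq:discard}
N'\le\sum_k(1-w_k)^2\le2x_N\prod_{k=1}^Ns_k^{-2}.
\end{equation}

If the algorithm succeeds, then $\|\M-\tM\|_F\le\epsilon\|\M\|_F$.
To see this, compare diagonal entries in an eigenbasis of $\M-\tM$.
Since $\sqrt{1-1/d}\,\Er_N$ is the traceless part of $\M-\tM$, success implies $x_N\le2\epsilon^2\|\M\|_F^2$.

We have $\E\|\M\|_F^2=N+N(N-1)/d\le2N^2/d$.
With $\nu=N/d^2$, Lemma~\ref{lem:angle} gives $\E\sum_k\log(1/s_k)\le C_0\nu$.
By Markov's inequality, with probability at least $3/4-1/8-1/8=1/2$, the algorithm succeeds and both quantities are at most $8$ times these bounds.
In that case~\eqref{eq:discard} yields
\[
\frac{N'}N\le64\,d\epsilon^2\,\nu\,e^{16C_0\nu}\le\frac{d\epsilon^2}2\left(e^{C_1\nu}-1\right)\le\frac12 .
\]
The expected number of kept rows is therefore at least $N/4$.
\end{proof}

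\subsection{Non-negative weights}

The second instance interleaves $\Theta(d^2)$ small streams, each with rows of several magnitudes.
Although the total length is known, the algorithm cannot tell which row is the last large one in each small stream.
Non-negativity prevents it from making up for such a row with small ones.

Let $q=\lfloor d/3\rfloor$ and $B=q^2$.
A \emph{cell} is a pair $(i,j)\in\{1,\dots,q\}^2$.
The row with cell $(i,j)$ and \emph{value} $x\in[0,1]$ has entry $1$ in coordinates $i$ and $q+j$, entry $x$ in coordinate $2q+j$, and zeros elsewhere.
Set
\[
\ell=\left\lfloor\tfrac18\log d\right\rfloor,\qquad K=\left\lfloor\tfrac14\sqrt{\log_2(1/\epsilon)}\right\rfloor,\qquad\rho=4^K,\qquad N=\ell B\,2^{K+1}.
\]
Each of the $N$ rows independently chooses a uniform cell and an independent value.
The value is $\rho^{-k}$ with probability $2^{k-K-1}$ for $k=1,\dots,K$, in which case we say that the row has \emph{level} $k$.
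With the remaining probability the value is $0$.

Below, $o(1)$ refers to $d\to\infty$, uniformly in $\epsilon\le d^{-3}$.
For large $d$ we have $2^K\ge100\ell$.
We also have $B\le\epsilon^{-2/3}$ and $\rho\le\rho^K\le\epsilon^{-1/8}$.
Hence
\begin{equation}\label{eq:params}
\ell2^{K+3}+1\le\rho/8,\qquad3\epsilon N\le\rho^{-K}/8 .
\end{equation}
In particular, $N\le1/\epsilon\le n$.

For a cell $b$, let $D_b(t)$ be the sum of $(1-w_j)x_j$ over the rows $j\le t$ in $b$, where $x_j$ is the value of row $j$.
We call $b$ \emph{$k$-settled} at time $t$ if $|D_b(t)|\le\rho^{-k}/4$.
Let $m_k=B\,2^{K+1-k}$, so that a row has a given cell and level $k$ with probability $1/m_k$.
The \emph{checkpoints of level $k$} are the times $N-jm_k$ for $j=\ell,\dots,2\ell$.

\begin{lemma}\label{lem:settled}
At each checkpoint of level $k$, with probability at least $3/4-o(1)$, all but at most $B/8$ cells are $k$-settled.
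\end{lemma}

\begin{proof}
Let $\mathcal G$ be the event that the algorithm succeeds and that every cell receives at most $\ell2^{K+2}$ rows, which is twice the mean.
By the Chernoff bound, $\Prob[\mathcal G]\ge3/4-o(1)$.

Only the rows in cell $b=(i,j)$ contribute to the entries $(i,q+j)$ and $(i,2q+j)$ of $\M-\tM$.
The first entry is the number of these rows minus their total weight, and the second is $D_b(N)$.
On $\mathcal G$, both have absolute value at most $\epsilon\|\M\|_2\le3\epsilon N\le\rho^{-K}/8$.
In particular, the total weight in $b$ is at most $\ell2^{K+2}+1$.

Let $t$ be the checkpoint.
Call $b$ \emph{finished} if it receives no row of level at most $k$ after time $t$.
Since the weights are non-negative, on $\mathcal G$ a finished cell satisfies
\[
|D_b(t)|\le|D_b(N)|+(\ell2^{K+3}+1)\rho^{-k-1}\le\rho^{-k}/4
\]
by~\eqref{eq:params}.
So on $\mathcal G$, every finished cell is $k$-settled at time $t$.

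Now condition on the past up to time $t$, and suppose that more than $B/8$ cells are not $k$-settled.
Each of them is finished with probability at least
\[
(1-2/m_k)^{2\ell m_k}\ge e^{-8\ell}\ge1/d .
\]
These events are pairwise negatively correlated, because a row lies in only one cell.
By Chebyshev's inequality, one of them occurs with probability at least $1-8d/B=1-o(1)$, and then $\mathcal G$ fails.
So the supposition has probability at most $1/4+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower2}]
Consider the $m_k$ rows between two consecutive checkpoints of level $k$.
Each cell receives a row of level $k$ among them with probability at least $1-1/e$.
These events are again pairwise negatively correlated, so at least $B/2$ cells do so with probability $1-o(1)$.
By Lemma~\ref{lem:settled}, with probability at least $1/2-o(1)\ge1/3$, at least $B/4$ cells receive such a row and are $k$-settled at both checkpoints.

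In each of these cells, the algorithm keeps some row of the interval.
Otherwise $D_b$ would increase by at least $\rho^{-k}$ between the two checkpoints, and the cell could not be $k$-settled at both.
So the interval contains at least $B/12$ kept rows in expectation.

There are $\ell$ such intervals for each level, and all $K\ell$ intervals are disjoint because $m_{k+1}=m_k/2$.
The expected size is therefore at least $K\ell B/12=\Omega(d^2\log d\sqrt{\log(1/\epsilon)})$.
\end{proof}

\end{document}
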